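\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{stmaryrd}

\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\I{{\mathcal I}}
\newcommand\W{{\mathcal W}}
\newcommand\BL{{\rm BL}}
\newcommand\BO{{\rm BO}}
\newcommand\BDO{{\rm BDO}}
\newcommand\dist{{\rm dist}}
\newcommand\lW{{\llbracket}}
\newcommand\rW{{\rrbracket}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}
 {\par\medskip\noindent\refstepcounter{theorem}{\bf Remark \thetheorem}\ }
 {\ $\square$\par\medskip}
\newenvironment{proof}
 {\par\noindent{\it Proof.}}
 {\ \rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{\bf Banded approximation of the inverse\\ from a single residual identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.} Bickel and Lindner showed, with explicit
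approximations and error bounds, that an invertible operator on $\ell^2$
which is a norm limit of banded matrices has an inverse of the same kind.
We prove their theorem in a few lines by taking norms in one algebraic
identity. The proof uses no infinite series, no spectral theory and no
reduction to special cases, and it never inverts a banded matrix. It gives
a smaller band-width and a smaller error bound. These imply the original
estimate for every number $n\ge1$ of iterations; for $n=0$ the original
estimate is false, and we correct it. We also record a short proof, by a
known counting argument, of the corresponding result for the Wiener algebra.
\end{quote}

\section{Introduction}
A bounded operator on $\ell^2$ is called {\sl band-dominated} if banded
matrices approximate it arbitrarily well in the operator norm. When such an
operator $A$ is invertible, $A^{-1}$ is band-dominated too. For computations
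and for covariance estimation one needs more: given a banded approximation
of $A$, one wants a formula for a banded approximation of $A^{-1}$, together
with its band-width and its error. The main theorem of Bickel and Lindner
\cite[Theorem 2.3]{BL} supplies all three.

The qualitative statement follows from the inverse closedness of
$C^*$-subalgebras, but quoting that theorem gives no bound. For exactly
banded matrices, Demko, Moss and Smith \cite{DMS} obtained exponential decay
of the inverse from spectral theory and the best polynomial approximation of
$1/x$; see Shin, Tan and Anitescu \cite{STA} for recent bounds that cover
pseudoinverses. To reach band-dominated matrices, these results have to be
combined with a perturbation argument. Gr\"ochenig and Klotz \cite{GK} show
by Banach algebra methods that polynomial rates of banded approximation
survive inversion. The proof in \cite{BL}, which is the closest to ours, has
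three stages. A Neumann series handles positive definite banded matrices.
General banded matrices are reduced to these through $A^*A$. Finally, a
second Neumann series and the resolvent identity compare $A^{-1}$ with the
inverse of a nearby banded matrix $B$, and the constants are transferred
from $B$ to $A$.

{\bf Outline of the Paper. } In Section \ref{sec:BDO} we replace the three
stages by one step. We keep the approximating polynomial of \cite{BL}, which
is that of Landweber's iteration \cite{Land}. The simplification lies in the
error analysis: we estimate $B$ times the error instead of the error itself.
Bounding an error by a residual is a standard device of numerical linear
algebra. Here it treats the perturbation and the truncation together, and
the inverses of $B$ and $B^*B$ drop out of the argument. Sections
\ref{sec:Wiener} and \ref{sec:gen} are supplements, not needed for the main
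theorem. They deal with the Wiener algebra, with other polynomials and with
other notions of banding.

\medskip
{\bf Notations. } Fix $\I\in\{\N,\Z\}$ and write $\BL$ for the bounded
operators on $\ell^2=\ell^2(\I)$, viewed as matrices $(a_{ij})$. For
$k\in\N_0=\{0,1,\dots\}$, those with $a_{ij}=0$ whenever $|i-j|>k$ form a
closed subspace $\BO_k$. These subspaces increase with $k$, and
\begin{equation}\label{eq:rules}
I\in\BO_0,\qquad \BO_k^{\,*}=\BO_k,\qquad \BO_k\,\BO_l\subset\BO_{k+l}.
\end{equation}
The norm closure of their union is $\BDO$, and $\dist$ refers to the
operator norm. For an invertible $A\in\BL$ we always put
\[
M:=\|A\|=\|A^*\|,\qquad m:=1/\|A^{-1}\|=1/\|(A^*)^{-1}\|,
\]
so that $\|Ax\|$ and $\|A^*x\|$ lie in $[m,M]$ for every unit vector $x$.
We also use the elementary formula
$\|R\|=\sup_{\|x\|=1}|\langle Rx,x\rangle|$ for self-adjoint $R\in\BL$.

\section{Inverses of band-dominated matrices}\label{sec:BDO}
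We go directly to the general case.

\begin{theorem}\label{th:main}
Let $A\in\BL$ be invertible and let $B\in\BO_k$ satisfy
$\|A-B\|\le\delta<m$. Put $a:=m-\delta$, $b:=M+\delta$ and
\[
\gamma:=\frac2{b^2+a^2},\qquad q:=\frac{b^2-a^2}{b^2+a^2}<1,\qquad
R:=I-\gamma BB^*.
\]
Then, for every $n\in\N_0$, the matrix $X_n:=\gamma B^*(I+R+\dots+R^n)$
belongs to $\BO_{(2n+1)k}$ and
\begin{equation}\label{eq:main}
\|A^{-1}-X_n\|\ \le\ \frac{\delta/m+q^{n+1}}{m-\delta}.
\end{equation}
In particular, if $A\in\BDO$ then $A^{-1}\in\BDO$.
\end{theorem}

\begin{proof}
The band-width is read off from (\ref{eq:rules}). For a unit vector $x$, the
triangle inequality puts $\|Bx\|$ and $\|B^*x\|$ in $[a,b]$. Hence
$\langle Rx,x\rangle=1-\gamma\|B^*x\|^2$ lies in $[-q,q]$, so $\|R\|\le q$.
Since $BX_n=(I-R)(I+R+\dots+R^n)=I-R^{n+1}$, we have
\begin{equation}\label{eq:id}
B\,(A^{-1}-X_n)\ =\ (B-A)A^{-1}+R^{n+1}.
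\end{equation}
The left side has norm at least $a\|A^{-1}-X_n\|$ and the right side has
norm at most $\delta/m+q^{n+1}$. This is (\ref{eq:main}). If $A\in\BDO$, the
bound becomes as small as we like on choosing first $\delta$ and then $n$.
\end{proof}

The estimate of \cite[Theorem 2.3]{BL} is obtained by weakening
(\ref{eq:main}).

\begin{corollary}\label{cor:BL}
Let $A\in\BL$ be invertible and suppose $\delta_k:=\dist(A,\BO_k)<m/2$,
as holds for all large $k$ if $A\in\BDO$. Put
\[
\alpha_k:=\frac m{m-2\delta_k},\qquad
\kappa_k^\pm:=\frac{M\pm2\delta_k}{m-2\delta_k}.
\]
Then, for every $n\ge1$,
\begin{equation}\label{eq:BL}
\dist(A^{-1},\BO_{3nk})\ \le\ \frac{2\delta_k\alpha_k}{m^2}
+\frac{(\kappa_k^+)^2}{M+2\delta_k}
\left(\frac{(\kappa_k^+)^2-1}{(\kappa_k^-)^2+1}\right)^{n+1}.
\end{equation}
For $n=0$ the same holds with $\BO_k$ in place of $\BO_{3nk}$.
\end{corollary}

\begin{proof}
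Take $\delta=2\delta_k$ and $B\in\BO_k$ with $\|A-B\|\le\delta$ (so $B=A$ if
$\delta_k=0$). Then $\kappa_k^+=b/a\ge\kappa_k^-\ge1$, and therefore
\[
\frac{\delta}{ma}=\frac{2\delta_k\alpha_k}{m^2},\qquad
\frac1a\le\frac b{a^2}=\frac{(\kappa_k^+)^2}{M+2\delta_k},\qquad
q\le\frac{(\kappa_k^+)^2-1}{(\kappa_k^-)^2+1}.
\]
Insert these in (\ref{eq:main}) and note that $2n+1\le3n$ for $n\ge1$.
\end{proof}

So (\ref{eq:main}) reduces the band-width from $3nk$ to $(2n+1)k$ and saves
at least a factor $\kappa_k^+$ in the second error term. The case
$\delta_k=0$ of the corollary is \cite[Proposition 2.2]{BL}.

\begin{remark}
In \cite{BL}, inequality (\ref{eq:BL}) is also stated for $n=0$, where it
fails. Let $A$ exchange the coordinates $2j-1$ and $2j$ for every $j\in\I$.
Then $A=A^{-1}\in\BO_1$ and $m=M=1$, so for $k=1$ the right side of
(\ref{eq:BL}) vanishes. But $A^{-1}$ has off-diagonal entries equal to $1$,
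whence $\dist(A^{-1},\BO_0)\ge1$. The correction in Corollary \ref{cor:BL}
is thus necessary.
\end{remark}

\section{Inverses in the Wiener algebra}\label{sec:Wiener}
For $A\in\BL$ and $j\in\Z$, let $d_j(A)$ be the supremum of the moduli of
the entries on the $j$-th diagonal. The matrices with
$\lW A\rW:=\sum_j d_j(A)<\infty$ form a Banach algebra $\W$, in which
$\|A\|\le\lW A\rW=\lW A^*\rW$. Its inverse closedness goes back to Gohberg,
Kaashoek and Woerdeman \cite{GKW}, Kurbatov \cite{Kur} and Baskakov
\cite{Bas}, and it appears as Theorem 3.1 in \cite{BL}. Part b) of the proof
given there appeals to the continuity of inversion in $\W$ at $A$, which
presupposes $A^{-1}\in\W$. We therefore include a complete argument.

We claim no novelty for its method. Splitting off a small tail is familiar
from Newman's proof \cite{New} of Wiener's theorem, and spectral radius
estimates for group algebras go back to Hulanicki \cite{Hul}. The estimate
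(\ref{eq:powers}) below is the matrix form of the simplest case of
Jaur\'e's \cite[Proposition 5.1]{Jau}.

\begin{theorem}\label{th:W}
If $A\in\W$ is invertible on $\ell^2$, then $A^{-1}\in\W$.
\end{theorem}

\begin{proof}
Define $\gamma,q,R,X_n$ as in Theorem \ref{th:main}, with $B=A$ and
$\delta=0$. Then $R\in\W$, and $\|R\|\le q<1$ and $AX_n=I-R^{n+1}$ as before,
since neither fact used bandedness. Choose $k$ so large that
$\varepsilon:=\sum_{|j|>k}d_j(R)$ satisfies $q+2\varepsilon<1$. Write
\[
R=S+\sum_{|j|>k}D_j,
\]
where $S\in\BO_k$ and $D_j$ is the $j$-th diagonal of $R$. Then
$\|D_j\|=d_j(R)$ and $\|S\|\le q+\varepsilon$.

Expand $R^n$, absolutely in $\W$, into products $P$ of $n$ such terms. A
factor $D_j$ only shifts the set of occupied diagonals, and a factor $S$
widens it by at most $2k$. So $P$ occupies at most $2nk+1$ diagonals. No
entry of $P$ exceeds $\|P\|$ in modulus, whence
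$\lW P\rW\le(2nk+1)\|P\|$. Bounding $\|P\|$ by the product of the norms of
its factors and summing over $P$, we get
\begin{equation}\label{eq:powers}
\lW R^n\rW\ \le\ (2nk+1)(\|S\|+\varepsilon)^n\ \le\ (2nk+1)(q+2\varepsilon)^n.
\end{equation}
This is summable, so $X_n$ converges in $\W$. The limit $X$ satisfies
$AX=I$, that is, $X=A^{-1}$.
\end{proof}

\section{Some variations}\label{sec:gen}
\subsection{Other polynomials}
Keep the hypotheses and notation of Theorem \ref{th:main}. Identity
(\ref{eq:id}) holds for any $X\in\BL$ if $R^{n+1}$ is replaced by the
residual $I-BX$. Hence
\begin{equation}\label{eq:res}
\|A^{-1}-X\|\ \le\ \frac{\delta/m+\|I-BX\|}{m-\delta}.
\end{equation}
We give two uses of this, writing $\rho:=(b-a)/(b+a)$.

First let $A$ be self-adjoint and positive definite, as a covariance matrix
with bounded inverse is. Replacing $B$ by $(B+B^*)/2$, we may take $B$
self-adjoint. Then $\langle Bx,x\rangle\in[a,b]$ for unit vectors $x$, so
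$Q:=I-\frac2{a+b}B$ has norm at most $\rho$. The matrix
$Y_n:=\frac2{a+b}(I+Q+\dots+Q^n)$ has residual $Q^{n+1}$, and so
\[
Y_n\in\BO_{nk},\qquad
\|A^{-1}-Y_n\|\ \le\ \frac{\delta/m+\rho^{n+1}}{m-\delta}.
\]
For $\delta=0$ this is \cite[Lemma 2.1]{BL}.

Next let $A$ be general and $a<b$. At the price of the spectral theorem, one
can use Chebyshev polynomials $T_n$, in the spirit of \cite{DMS}. Define the
polynomial $p$ of degree $n$ by
\[
1-t\,p(t)\ =\ T_{n+1}\big((1-\gamma t)/q\big)\,\big/\,T_{n+1}(1/q).
\]
The matrix $Z_n:=B^*p(BB^*)$ has residual $T_{n+1}(R/q)/T_{n+1}(1/q)$.
Here $\|T_{n+1}(R/q)\|\le1$, because $R/q$ is a self-adjoint contraction.
Moreover, $1/q=(\rho+\rho^{-1})/2$ gives
$T_{n+1}(1/q)=(\rho^{n+1}+\rho^{-n-1})/2$. By (\ref{eq:res}),
\[
Z_n\in\BO_{(2n+1)k},\qquad
\|A^{-1}-Z_n\|\ \le\ \frac{\delta/m+2\rho^{n+1}}{m-\delta}.
\]

\subsection{Other notions of banding}
The proof of Theorem \ref{th:main} uses only that the $\BO_k$ are increasing
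subspaces obeying (\ref{eq:rules}). It therefore applies to finite matrices,
and to banding with respect to any metric on $\I$ in place of $|i-j|$, as in
\cite[Section 4]{BL}. The metric $|\pi(i)-\pi(j)|$ gives banding up to a
permutation $\pi$ of $\I$, with no need for the positive definiteness
assumed there. Since $X_n$ is banded for the same permutation as $B$, the
norm closure of the set of all matrices that are banded up to some
permutation is inverse closed as well.

\end{document}
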